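\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,tikz}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1:}}

\title{An Elementary Proof of the Length Guarantee\\ for Homotopic Visibility Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homotopic Visibility Graph Planning (HVG) shortens a 4- or 8-connected path on a planar grid by searching among the obstacle corners that the path visits or sees along both axes. Senthil Kumar, Aine and Likhachev showed that the result is no longer than a Euclidean shortest path homotopic to the input. In this paper, we give a simpler, self-contained proof of their theorem. Wherever the shortest path turns, it passes between two horizontal runs of free cells. A parity argument shows that the input path meets the common boundary of these runs, and a scan along that boundary finds the turn.
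\end{abstract}

\section{Introduction}

A path found by grid search moves in only four or eight directions, so it can usually be shortened afterwards. A search of the full visibility graph gives a Euclidean shortest path (Lozano-P\'erez and Wesley 1979), but that graph uses every convex corner of the map. The HVG algorithm of Senthil Kumar, Aine and Likhachev (2021) keeps only corners that lie on the input path or are reached from it by both a horizontal and a vertical scan. Their main theorem says that these corners suffice to match the shortest path in the homotopy class of the input.

In this work, we prove the theorem directly from the definition of homotopy. The idea is to attach to each turn of the shortest path the two maximal horizontal runs of free cells between which it passes. Their common boundary is a segment that every homotopic path must meet, and on which nothing can interrupt a scan. One argument handles every turn, whatever the rest of the two paths look like. It needs no angles, no test for homotopy and no covering space. The input path may be suboptimal, cross itself or wind around obstacles.

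The next sections review earlier work, fix the terminology and recall the algorithm. The proof follows, in two lemmas and the theorem.

\section{Related Work}

The original proof has three stages (Senthil Kumar, Aine, and Likhachev 2021, Lemmas 1--3 of the arXiv version). For an optimal path with one turn, it first places the turn in the bounding box of the endpoints. It then excludes obstacles between the turn and the input path by comparing canonical sequences, using the homotopy test of Cabello et al.\ (2002). Finally, it reduces many turns to one by building auxiliary paths and splitting the two paths at their intersections. Our proof uses none of these stages. It also supplies a step left implicit there: the lemmas give collision-free segments, whereas a scan must also avoid stopping at an earlier corner.

The principle behind our Lemma 2 is known in computational geometry. In a triangulated region, a shortest path crosses only those diagonals that its homotopy class forces it to cross. Hershberger and Snoeyink (1994) develop this through the universal cover, and theirs is the closest earlier argument. Buchin et al.\ (2019, Theorem 2) apply the same principle to visibility in simple polygons. We prove the case we need by the rooms-and-doors walk familiar from Sperner's lemma (Cohen 1967; Su 1999).

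The other ingredients also have precedents. Lemma 1 is a grid form of the classical fact that shortest paths turn only at obstacle corners. The shortcut rule below is a form of what Hoehn, Oversteegen and Tymchatyn (2019) call efficiency. Row intervals underlie the ANYA planner (Harabor et al.\ 2016), and Sui (2026) uses maximal runs to describe homotopy classes of grid walks. Our contribution is to combine these ideas into a direct proof of the HVG guarantee.

\section{Terminology}

Cells are closed unit squares with integer corners, and these corners are the grid vertices. Finitely many cells are free, and the others are obstacles. The free space $F$ is the union of the free cells.

\head{Grid-based Path} A sequence $P=(s=p_1,\dots,p_n=g)$ of grid vertices, called nodes, in which consecutive nodes are joined by a side or a diagonal of a free cell. We identify $P$ with the curve it traces.

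\head{Convex Corner} A grid vertex at which two diagonally opposite cells are free and at least one of the other two is an obstacle. If both are obstacles, the vertex is a \emph{pinch}. Paths in $F$ may pass through a pinch. The opposite convention is treated after the theorem.

\head{Visibility Graph} The graph on a given set of points in which two points are adjacent if the segment between them lies in $F$. Edges are weighted by Euclidean length.

\head{Run} The rectangle formed by a maximal sequence of consecutive free cells in one row.

\head{Homotopic Paths} Paths $\tau_0,\tau_1:[0,1]\to F$ with the same endpoints are homotopic if some continuous map $\eta:[0,1]^2\to F$ equals $\tau_0$ on the bottom side of the square, equals $\tau_1$ on the top side, and is constant on each vertical side.

\head{Star-shaped Set} A set $K$ is star-shaped about $v$ if it contains the segment from $v$ to each of its points. Every path $\tau$ in $K$ that starts at $v$ is then homotopic within $K$ to a segment: at stage $u\in[0,1]$, go straight to $\tau(u)$ and follow the rest of $\tau$. A union of convex sets that all contain $v$ is star-shaped about $v$.

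\section{HVG Algorithm}

We restate Algorithm 1 of Senthil Kumar, Aine and Likhachev (2021). Its input is a grid-based path $P$.

\head{Finding the vertices} From each node of $P$, a scan advances by unit steps in each of the four axis directions. It ends at a collision or at the first convex corner it arrives at, and in the latter case it records the corner. Let $V_h$ and $V_v$ be the sets recorded by horizontal and vertical scans, and put
\[
V_{HVG}=\{s,g\}\cup\{\text{nodes of $P$ that are convex corners}\}\cup(V_h\cap V_v).
\]
It will not matter whether moving along the side of an obstacle counts as a collision.

\head{Post-processed path} The output $\hat P$ is a shortest path from $s$ to $g$ in the visibility graph on $V_{HVG}$.

\section{Proof}

Let $H$ be the homotopy class of $P$, and let $Q=P_{opt}$ be a Euclidean shortest path in $H$. If $Q$ has length zero, so does $\hat P$. Otherwise we parametrize $Q$ on $[0,1]$ at constant speed. The aim is to show that every turn of $Q$ lies in $V_{HVG}$. Lemma 1 finds two runs at each turn, and Lemma 2 shows that $P$ meets their common boundary. The optimality of $Q$ is used only through the following rule.

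\head{Shortcut rule} \emph{Let $K\subseteq F$ be star-shaped about one end of a subpath of $Q$. If the subpath lies in $K$, or is homotopic to a path in $K$, then it is straight.}

\smallskip\noindent Indeed, the subpath is homotopic to the segment between its ends. If it were not straight, substituting that segment would give a shorter path in $H$.

\head{Lemma 1} \emph{The path $Q$ is polygonal. If it turns at $v$, then $v$ is a convex corner, and $Q$ arrives and leaves through two diagonally opposite free cells at $v$.}

\head{Proof} Let $v=Q(t)$. The free cells containing $v$ form a neighborhood of $v$ in $F$ that is star-shaped about $v$. Hence, for all small $\delta>0$, the two \emph{arms} $Q[t-\delta,t]$ and $Q[t,t+\delta]$ are straight, and each lies in one of these cells. (For $t=0$ or $1$ there is one arm.) By compactness of $[0,1]$, the path is polygonal. The shortcut rule also shows that
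\begin{equation}
\text{no convex subset of $F$ contains both arms of a turn.}\tag{$*$}
\end{equation}
So at a turn the cells containing the two arms neither coincide nor share a side, and the four cells at $v$ are not all free. \hfill$\square$

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95]
\fill[blue!10] (0,-1) rectangle (5,0);
\fill[green!12] (2,0) rectangle (8,1);
\foreach \x/\y in {-1/-1,5/-1,1/0,8/0}
  \fill[black!60] (\x,\y) rectangle ++(1,1);
\draw[black!30] (-1,-1) grid (9,1);
\draw[line width=2pt] (2,0)--(5,0);
\draw[red,thick,dashed] (2,-1)--(4,1) node[above] {$P$};
\draw[blue,very thick] (4.55,-1) node[below] {$Q$} --(5,0)--(6,0.4);
\fill (5,0) circle (2.5pt) node[above left] {$v$};
\fill (3,0) circle (2.5pt) node[above left] {$p$};
\node at (0.5,-0.5) {$L$};
\node at (7.5,0.5) {$U$};
\node at (3.7,-0.25) {$c$};
\end{tikzpicture}
\caption{At the turn $v$, the path $Q$ passes from the run $L$ to the run $U$. The path $P$ must meet $c=L\cap U$, and the scan from $p$ along $c$ reaches $v$. Dark cells are obstacles.}
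\end{figure}

\head{Lemma 2} \emph{Let $Q$ turn at $v=Q(t)$, and let $L$ and $U$ be the runs containing the arrival and departure cells of Lemma 1. Then $P$ meets $c=L\cap U$.}

\head{Proof} The runs lie in adjacent rows, so $c$ is a horizontal segment with integer ends, possibly a single point, and $v\in c$ (Figure 1). A free cell at distance less than $1$ from $c$ touches $c$. It therefore lies in one of the two rows and, by maximality, belongs to $L$ or $U$. Thus every point of $F$ at distance less than $1$ from $c$ lies in $L\cup U$.

Take a homotopy $\eta$ with $Q$ on the bottom and $P$ on the top. By uniform continuity, we can cut the square by horizontal and vertical lines into rectangular \emph{rooms} whose images have diameter less than $1$. Choose the lines so that one wall is $e=[t-\delta,t+\delta]\times\{0\}$, with $\delta$ as in Lemma 1. Call a wall of a room a \emph{door} if its image meets $c$ and exactly one of its two ends is mapped into $L$.

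\begin{enumerate}
\item \emph{The wall $e$ is a door.} Its image contains $v$, and $Q(t-\delta)\in L$. Since $L$ is convex, $(*)$ gives $Q(t+\delta)\notin L$.

\item \emph{Every room has an even number of doors.} If a room has a door, its image meets $c$ and so lies in $L\cup U$. Going around this room, we pass an even number of walls with exactly one end mapped into $L$. Each of them is a door: its image is a connected subset of $L\cup U$ that meets both closed sets $L$ and $U$, so it meets $L\cap U$.
\end{enumerate}

Now enter the square through $e$, and keep leaving the current room by a door not used before. By step 2 this is always possible. There are finitely many doors, so we eventually leave the square through a door other than $e$. That door contains a point $z$ with $\eta(z)\in c$. The top and the vertical sides of the square are mapped into $P$, so we are done unless $z=(t',0)$ with $|t'-t|\ge\delta$.

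In that case, join $(t,0)$ to $(t',0)$ by a path through the rooms visited. In the square, this path is homotopic to the bottom segment between its ends. Applying $\eta$, we see that the subpath of $Q$ between $t$ and $t'$ is homotopic to a path in $L\cup U$, a set star-shaped about $v$. By the shortcut rule the subpath is straight. Its ends lie in $c$, so all of it does, including one arm of the turn. That arm then lies in both runs, so one run contains both arms. This contradicts $(*)$. \hfill$\square$

\head{Theorem 1 (Senthil Kumar, Aine and Likhachev)} \emph{Let $P$ be any grid-based path, and let $P_{opt}$ be a Euclidean shortest path homotopic to $P$. Then the output $\hat P$ of HVG satisfies $\mathrm{length}(\hat P)\le\mathrm{length}(P_{opt})$.}

\head{Proof} Let $v$ be a turn of $Q=P_{opt}$. It is a convex corner by Lemma 1, so $v\in V_{HVG}$ if $v$ is a node of $P$. Suppose that it is not.

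By Lemma 2, $P$ meets $c$. An edge of $P$ whose interior meets $c$ is horizontal and contained in $c$, so $c$ contains a node $p$ of $P$, and $p\ne v$. Every unit edge of $c$ has a free cell on both sides. Hence the scan from $p$ toward $v$ has no collision on the way. Every grid vertex strictly between $p$ and $v$ has four free cells, so the first convex corner the scan arrives at is $v$. Thus $v\in V_h$. Exchanging rows and columns gives $v\in V_v$.

Therefore $V_{HVG}$ contains $s$, $g$ and every turn of $Q$. So $Q$ is a walk from $s$ to $g$ in the visibility graph on $V_{HVG}$, and the shortest path $\hat P$ in that graph is no longer. \hfill$\square$

\head{Impassable pinches} Some planners forbid passage through a pinch. This amounts to replacing each pinch of $F$ by two points, one for each of its free cells, and the proof applies to this space with distances still measured in the plane. A doubled point lies in only one cell, so it is not a turn. Each turn therefore has three free cells, so $c$ has positive length and contains no pinch. The sets to which we applied the shortcut rule are the cells containing one point, rectangles of free cells, and $L\cup U$. None of them contains both free cells of a pinch, so doubling leaves them intact, and Theorem 1 holds under this convention too.

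\section{Conclusion \& Future Work}

We derived the HVG guarantee from a shortcut rule and the fact that every room has an even number of doors. The proof shows that the graph searched by HVG contains the shortest homotopic path itself. It uses only scans with free cells on both sides, so an implementation may discard all other scans and keep the guarantee. Lemma 2 uses nothing about $P$ beyond its homotopy class. A natural next step is to apply it to input paths that do not follow grid edges, by scanning from the points where they meet grid lines.

\section{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Buchin, K.; Polishchuk, V.; Sedov, L.; and Voronov, R. 2019. Geometric Secluded Paths and Planar Satisfiability. arXiv:1902.06471.

Cabello, S.; Liu, Y.; Mantler, A.; and Snoeyink, J. 2002. Testing Homotopy for Paths in the Plane. In \emph{Proceedings of the 18th Annual Symposium on Computational Geometry}, 160--169.

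Cohen, D. I. A. 1967. On the Sperner Lemma. \emph{Journal of Combinatorial Theory} 2: 585--587.

Harabor, D.; Grastien, A.; \"Oz, D.; and Aksakalli, V. 2016. Optimal Any-Angle Pathfinding in Practice. \emph{Journal of Artificial Intelligence Research} 56: 89--118.

Hershberger, J.; and Snoeyink, J. 1994. Computing Minimum Length Paths of a Given Homotopy Class. \emph{Computational Geometry} 4(2): 63--97.

Hoehn, L. C.; Oversteegen, L. G.; and Tymchatyn, E. D. 2019. Shortest Paths in Arbitrary Plane Domains. arXiv:1903.06737.

Lozano-P\'erez, T.; and Wesley, M. A. 1979. An Algorithm for Planning Collision-Free Paths among Polyhedral Obstacles. \emph{Communications of the ACM} 22(10): 560--570.

Senthil Kumar, G. K.; Aine, S.; and Likhachev, M. 2021. Euclidean Distance-Optimal Post-Processing of Grid-Based Paths. arXiv:2105.03833. Also in \emph{Proceedings of ICAPS} 32 (2022), doi:10.1609/icaps.v32i1.19816.

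Su, F. E. 1999. Rental Harmony: Sperner's Lemma in Fair Division. \emph{American Mathematical Monthly} 106(10): 930--942.

Sui, T. 2026. Homotopy-Class Enumeration with Multi-Solution Jump Point Search. arXiv:2612.36028.

\endgroup
\end{document}
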